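# Binary Rating Estimation with Graph Side Information: Sharp Thresholds for Partial Recovery and Nearly Identical Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Lee, Cha and Suh determined how many noisy ratings are needed to recover a two-cluster binary rating matrix with the help of a social graph. Their theorem requires every entry to be correct and the clusters to disagree on a fixed fraction of the items. We remove both requirements. For a possibly vanishing disagreement fraction $\gamma$ and any target distortion $D=o(\gamma)$, we find a sharp threshold with three terms, prove a strong converse, and attain the threshold in polynomial time. Even for exact recovery, the threshold can be half of what the earlier formula suggests. We also determine the optimal sample complexity at every constant distortion when the graph has bounded average degree and the number of items is proportional to the number of users.

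## 1 Introduction

A recommender system with access to a social graph should need fewer ratings, because friends tend to agree. Ahn, Lee, Cha and Suh [1] made this precise for $n$ users in two clusters and $m$ items. In their model the graph has edge probabilities $\alpha$ within clusters and $\beta$ across them, ratings are flipped with probability $\theta$, and the clusters disagree on a fixed fraction $\gamma$ of the items. They proved that exact recovery takes

$$\frac{1}{(\sqrt{1-\theta}-\sqrt\theta)^2}\max\Big\{\frac{n\log n-\frac12n^2(\sqrt\alpha-\sqrt\beta)^2}{\gamma},\ 2m\log m\Big\}\tag{1}$$

observed ratings.

Two questions remain. The first, posed in the conclusion of [1], is how many ratings are needed if a fraction $D$ of the entries may be wrong. The second is what happens when the clusters differ on only a few items of a large catalogue. This paper addresses both.

**Main contributions.** Theorem 1 gives the sharp threshold when $\gamma$ and $D=o(\gamma)$ vary with $n$. It contains (1) as the case of fixed $\gamma$ and $D=0$, and it shows that the error probability tends to one below the threshold. Theorem 3 attains this threshold in polynomial time. Theorem 2 treats constant $D$, with $m$ proportional to $n$ and bounded average degree. There neither the clusters nor the rating vectors can be estimated consistently, and we obtain the exact trade-off between samples and distortion.

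**Related works.** The threshold (1) has been extended to several clusters [2], general preference levels [3], hierarchical graphs [4], item graphs [5] and hypergraphs [6]. To our knowledge, these thresholds all concern recovery of every entry, with rating vectors at distance proportional to $m$. For a graph alone, Zhang and Zhou [7] found the optimal misclassification exponent. Our third term comes from an asymmetric test of the kind that governs hidden community recovery [8].

Our algorithm combines the three-stage plan of [1], the switch between graph and ratings of [9], the Grothendieck argument of [10], and the block splitting of [11].

The proof of Theorem 2 uses as a tool the mutual information formula predicted by the cavity method [12]. This formula is proved in [13, 15] under convexity assumptions and in [14] for two symmetric communities. Dominguez and Mourrat [15, 16] also give a one-sided bound and a fixed-point representation without convexity. These theorems do not cover our model, so we include a proof. It works in their Hamilton–Jacobi framework and uses pinning [17], concentration of posterior marginals (compare [18]), and the scheme of [19]. Monotonicity has replaced convexity before in Gaussian models [20]. The mutual information does not by itself determine the Hamming distortion, and Theorem 2 supplies that step.

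**Notation.** Logarithms are natural, $1/0=\infty$, and "whp" means with probability tending to one. We write $\Lambda(z)=z\log z$ with $\Lambda(0)=0$, and $\delta_h$ for a point mass at $h$.

## 2 Model

The labels $\sigma\in\{\pm1\}^n$ split the users into two equal clusters. Row $i$ of the rating matrix $R$ is $u\in\{\pm1\}^m$ if $\sigma_i=+1$ and $v\in\{\pm1\}^m$ otherwise. Item $j$ is *disputed* if $u_j\ne v_j$ and *unanimous* otherwise. Let $\mathcal C^{(\gamma)}$ be the class of such matrices with $d=\lceil\gamma m\rceil$ disputed items. Outside Theorem 2 we normalize $\gamma=d/m$.

**Observation model.** As in [1], there are two independent sources of data.

1. *Ratings.* Each entry of $R$ is independently observed with probability $p$ and then flipped with fixed probability $\theta\in(0,\frac12)$. The result is $N^\Omega$, with zeros at unobserved entries.
2. *Graph.* In $G$, pairs of users are independently joined with probability $\alpha$ within a cluster and $\beta\le\alpha$ across clusters.

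Estimators may be randomized and may use the model parameters.

**Performance metric.** The *distortion* of an estimate is its fraction of wrong entries.

**Definition 1.** For an estimator $\psi$ and $D\ge0$, let

$$P_e^{(\gamma,D)}(\psi)=\max_{R\in\mathcal C^{(\gamma)}}\Pr\big(\psi(N^\Omega,G)\text{ has distortion greater than }D\big).$$

**Goal.** We seek the value of $nmp$ at which the smallest possible error probability passes from one to zero. The case $D=0$ is the problem of [1]. Increasing $p$ never hurts, since ratings can be discarded.

## 3 Optimal sample complexity

Let $I_s=(\sqrt\alpha-\sqrt\beta)^2$ and

$$C(\lambda)=1-\theta^\lambda(1-\theta)^{1-\lambda}-\theta^{1-\lambda}(1-\theta)^\lambda,\qquad I_\theta=C(\tfrac12)=(\sqrt{1-\theta}-\sqrt\theta)^2.$$

The function $C$ is strictly concave, symmetric about $\frac12$, and zero at $0$ and $1$. Define

$$L_{\rm u}=\log\min\{n,\gamma/D\},\qquad L_0=\log\min\{m,1/D\},\qquad L_1=\log\min\{\gamma m,\gamma/D\},$$

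$$\Gamma=\min_{0<\lambda<1}\frac{\lambda L_0+(1-\lambda)L_1}{C(\lambda)},$$

$$p_\epsilon=\max\Big\{\frac{(1+\epsilon)L_{\rm u}-\frac n2I_s}{I_\theta\gamma m},\ \frac{(1+\epsilon)L_0}{I_\theta n},\ \frac{2(1+\epsilon)\Gamma}{n}\Big\}.\tag{2}$$

**Theorem 1.** *Let $\gamma$ and $D$ depend on $n$. Assume $\gamma m=\omega(\log n)$, $\limsup\gamma<1$, $\log m=o(n)$, $\alpha=o(1)$ and $D=o(\gamma)$. Fix $\epsilon\in(0,1)$. If $p\ge p_\epsilon$, then $P_e^{(\gamma,D)}(\psi)\to0$ for some $\psi$. If $p\le p_{-\epsilon}$, then $P_e^{(\gamma,D)}(\psi)\to1$ for every $\psi$.*

*Proof:* Sec. 5 gives an outline, and Secs. I and III of the supplement give the details. □

The three terms pay for classifying the users, finding the signs of the unanimous items, and deciding which items are disputed. For fixed $\gamma$ and $D=0$ we have $\Gamma\sim(\log m)/I_\theta$, so the second term is inactive and we recover (1).

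**Example 1** (few disputed items). Let $D=0$ and $\gamma m=m^\rho$ with $0<\rho<1$. Suppose $nI_s\ge3\log n$. The optimal sample complexity is

$$m\log m\cdot\max\Big\{\frac1{I_\theta},\ 2\min_\lambda\frac{\rho+\lambda(1-\rho)}{C(\lambda)}\Big\}.$$

Taking $\lambda=\frac12$ shows that this is at most $\frac{1+\rho}2$ times (1). Since $C'(0)>2I_\theta$, it is exactly half of (1) for all small $\rho$.

**Example 2** (a weak graph). Let $\gamma$ be fixed, $n=m^2$ and $D=1/\log n$. A graph with $nI_s=3\log\log n$ lowers the sample complexity from $\Theta(n\log\log n)$ to $\Theta(\sqrt n\log\log n)$. The same graph gives no first-order gain in (1).

**Remark 1.** If $\gamma\le D=o(1)$, only the second term of (2) remains. Above it, a majority vote in each column errs on a unanimous item with probability at most $e^{-npI_\theta}=o(D)$, and disputed items contribute distortion $\gamma/2\le D/2$. The converse is Case 2 of Sec. I, which needs only $D=o(1)$.

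**Constant distortion.** Now fix $\gamma\in(0,1)$, $\kappa>0$, $a\ge b>0$ and $c>0$, and let

$$m=\lfloor\kappa n\rfloor,\qquad\alpha=a/n,\qquad\beta=b/n,\qquad p=c/n.\tag{3}$$

Regard users and items as two *species* of vertices. A user has a *spin* $\sigma\in\{\pm1\}$ of weight $q(\sigma)=\frac12$. An item has a spin $(u,v)\in\{\pm1\}^2$, whose weight $q(u,v)$ is $\kappa(1-\gamma)/2$ if $u=v$ and $\kappa\gamma/2$ otherwise. Let $R(\sigma,u,v)$ be the corresponding rating and put $\bar\theta=1-2\theta$. Define symmetric matrices $K_0,K_+,K_-$ on the six spins by

$$K_0(\sigma,\sigma)=a,\qquad K_0(\sigma,-\sigma)=b,\qquad K_\pm(\sigma,(u,v))=\tfrac c2\big(1\pm\bar\theta R(\sigma,u,v)\big),$$

with zeros in the remaining blocks.

A *belief* $x$ is a probability vector on the spins of one species. Let $\mathcal P$ be the weakly compact set of measures $\pi$ on beliefs with $\int x\,d\pi=q$. The user part $\pi_U$ has mass $1$ and the item part $\pi_I$ has mass $\kappa$. Let $\pi^\circ\in\mathcal P$ be the measure carried by the unit vectors.

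A finite measure $\nu$ on nonnegative vectors $h$ defines a *one-vertex experiment*. A vertex of known species draws its spin $s$ in proportion to $q$ and emits a Poisson process of *marks* with intensity $h(s)\nu(dh)$. Let $T(\nu)\in\mathcal P$ be the law of its posterior, and let $\iota(\nu)$ be the mutual information between spin and marks. In both, the two species are added with weights $1$ and $\kappa$.

Let $K\pi$ be the sum, over $\ell\in\{0,+,-\}$, of the images of $\pi$ under $x\mapsto K_\ell x$. Put

$$Q(\pi,\pi')=\sum_\ell\iint\Lambda(x^\top K_\ell x')\,\pi(dx)\pi'(dx'),\qquad \mathcal B(\pi)=\iota(K\pi)+\tfrac12Q(\pi^\circ-\pi,\pi^\circ-\pi).$$

Finally, let $r(x,x')$ be the mean of $R(\sigma,u,v)$ for independent $\sigma\sim x$ and $(u,v)\sim x'$.

**Theorem 2.** *Assume (3). For all $c$ outside a countable set, $\mathcal B$ has a unique minimizer $\pi^c$ among the solutions of $\pi=T(K\pi)$. For these $c$, define*

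$$\Delta(c)=\frac12-\frac1{2\kappa}\iint|r(x,x')|\,\pi^c_U(dx)\,\pi^c_I(dx').$$

*For every fixed $D\in(0,\frac12)$, the number $c^\star=\inf\{c:\Delta(c)\le D\}$ is positive and finite. If $c>c^\star$, then $P_e^{(\gamma,D)}(\psi)\to0$ for some $\psi$. If $c<c^\star$, then $P_e^{(\gamma,D)}(\psi)\to1$ for every $\psi$.*

*Proof:* See Sec. II of the supplement. □

Table 1: **Optimal sample complexity by target distortion.**

| Target | Number of ratings | Source |
|---|---|---|
| $D=0$, $\gamma$ fixed | (1) | [1] |
| $D=o(\gamma)$, $\gamma$ may vanish | $nmp_0$ | Theorem 1 |
| $\gamma\le D=o(1)$ | $m\log(1/D)/I_\theta$ | Remark 1 |
| $D$ fixed, under (3) | $c^\star m$ | Theorem 2 |

## 4 Proposed algorithm

**Algorithm description.** The algorithm has two constants, a large integer $J$ and a small $\eta>0$. Let $c_r=\log\frac{1-\theta}\theta$.

If $\beta<\eta^2\alpha$, first add each missing edge independently with probability $\eta^2\alpha$, and update $\alpha,\beta,I_s$. Assign the users independently and uniformly to $J$ blocks, and the items to two halves. Run the following stages for each block $U$.

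*Stage 1 (Initial labels outside $U$).* For each half $H$, form a matrix $B$ with rows indexed by $U^c$.

- If $nI_s\ge dp$, take the adjacency matrix of $G[U^c]$ and subtract $(\alpha+\beta)/2$ from every entry.
- Otherwise, take $N^\Omega[U^c,H]$ and replace by zero each column whose sum exceeds $\eta np$ in absolute value.

Maximize $\sum B_{ij}\langle y_i,z_j\rangle$ over unit vectors by semidefinite programming, to relative accuracy $1/n$. Choose $k\in U^c$ uniformly and set $\hat\sigma_i=\operatorname{sign}\langle y_i,y_k\rangle$. If the labelings from the two halves have negative inner product, negate the second.

*Stage 2 (Rating vectors).* For each item $j$, use the labeling from the half that does not contain $j$. Choose $(\hat u_j,\hat v_j)$ to maximize

$$\frac{c_r}2\Big(\hat u_j\sum_{i\in U^c:\,\hat\sigma_i=1}N^\Omega_{ij}+\hat v_j\sum_{i\in U^c:\,\hat\sigma_i=-1}N^\Omega_{ij}\Big)-\mathbf 1\{\hat u_j\ne\hat v_j\}\log\frac1\gamma.$$

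*Stage 3 (Users in $U$).* Let $g$ be the log-likelihood ratio of $\mathsf{Bern}(\alpha)$ to $\mathsf{Bern}(\beta)$, with $g=0$ if $\alpha=\beta$. Using the first labeling, output the row $\hat u$ for $i\in U$ if

$$\sum_{k\in U^c}\hat\sigma_k\,g(G_{ik})+\frac{c_r}2\sum_j(\hat u_j-\hat v_j)N^\Omega_{ij}>0,$$

and the row $\hat v$ otherwise.

**Theoretical performance guarantee.**

**Theorem 3.** *Under the assumptions of Theorem 1, there are $J$ and $\eta$, depending only on $\epsilon$ and $\theta$, such that this polynomial-time algorithm has $P_e^{(\gamma,D)}\to0$ whenever $p\ge p_\epsilon$.*

*Proof:* See Sec. III of the supplement. □

## 5 Proof outline

**Achievability in Theorem 1:** When $\gamma$ is small, the unanimous columns could drown out the cluster structure. The second term of (2) is exactly what lets Stage 1 discard almost all of them from their sums alone. The later stages use fresh data and attain the relevant Chernoff exponents.

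**Converse in Theorem 1:** Below each term of (2), many pairs of hidden symbols can be swapped with little loss of likelihood. A counting argument turns this into a strong converse at every distortion.

**Theorem 2:** We reveal a vanishing fraction of the spins and compare the resulting law of posteriors with any minimizer of $\mathcal B$. Where the limiting mutual information is differentiable in $c$, an analytic function measuring their difference has zeros accumulating at the origin. Hence the two laws coincide. We then show that the revealed spins have a negligible effect on the posterior means of the ratings.

## 6 Conclusion

We extended the threshold of [1] to nearly identical clusters and to partial recovery. Three limitations remain. When $D<\gamma$ is of the same order as $\gamma$, our answer covers only the scaling (3). The estimator in Theorem 2 is the Bayes rule, and we do not claim that it is efficient. Our estimators also use the model parameters.

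## References

[1] K. Ahn, K. Lee, H. Cha, C. Suh. Binary rating estimation with graph side information. NeurIPS, 2018.

[2] J. Yoon, K. Lee, C. Suh. On the joint recovery of community structure and community features. Allerton, 2018.

[3] C. Jo, K. Lee. Discrete-valued latent preference matrix estimation with graph side information. ICML, 2021.

[4] A. Elmahdy, J. Ahn, C. Suh, S. Mohajer. Matrix completion with hierarchical graph side information. NeurIPS, 2020.

[5] Q. Zhang, V. Y. F. Tan, C. Suh. Community detection and matrix completion with social and item similarity graphs. arXiv:1912.04099.

[6] Z. Ma, Q. Zhang, Z. Wang. Matrix completion with hypergraphs: sharp thresholds and efficient algorithms. arXiv:2401.08197.

[7] A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. Ann. Statist., 2016.

[8] B. Hajek, Y. Wu, J. Xu. Information limits for recovering a hidden community. IEEE Trans. Inf. Theory, 2017.

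[9] G. Suh, S. Jeon, C. Suh. When to use graph side information in matrix completion. ISIT, 2021.

[10] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields, 2016.

[11] E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. STOC, 2015.

[12] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E, 2011.

[13] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. Adv. Math., 2018.

[14] Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. IEEE Trans. Inf. Theory, 2024.

[15] T. Dominguez, J.-C. Mourrat. Mutual information for the sparse stochastic block model. Ann. Probab., 2024.

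[16] T. Dominguez, J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233.

[17] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[18] J. Barbier, D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. Comm. Math. Phys., 2022.

[19] M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. Phys. Rev. B, 2003.

[20] H.-B. Chen. Hamilton–Jacobi equations for nonsymmetric matrix inference. Ann. Appl. Probab., 2022.

[21] D. Guo, S. Shamai, S. Verdú. Mutual information and conditional mean estimation in Poisson channels. IEEE Trans. Inf. Theory, 2008.

[22] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

# Supplementary Material

## I. PROOF OF OPTIMAL SAMPLE COMPLEXITY (THEOREM 1)

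Achievability follows from Theorem 3, so we prove the converse. Put $M=\max\{1,Dm\}$. All of $L_{\rm u},L_0,L_1$ tend to infinity, and

$$me^{-L_0}=de^{-L_1}=M,\qquad ne^{-L_{\rm u}}=\max\{1,Dn/\gamma\},\qquad L_0-L_1=\log(1/\gamma).\tag{4}$$

**Lemma 1.** *Let $\xi$ be uniform among the sign vectors with a prescribed number of plus signs, and let discrete data $Y$ have law $P_\xi$. For $\xi_i=1$ and $\xi_j=-1$, let $\xi^{ij}$ have these entries swapped. Call $(i,j)$ confusable if $P_{\xi^{ij}}(Y)\ge P_\xi(Y)/e$.*

*Suppose that whp there are sets $F_\pm\subset\{i:\xi_i=\pm1\}$, each of size at least $r$, such that at least $3/4$ of the pairs in $F_+\times F_-$ are confusable. If $r/(k+1)\to\infty$, then every estimator of $\xi$ makes more than $k$ errors whp.*

*Proof:* See Appendix A-A. ∎

By passing to subsequences, we may assume that $p$ is at most one particular term of $p_{-\epsilon}$. In each case we apply Lemma 1 to a subfamily of $\mathcal C^{(\gamma)}$.

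**Case 1: users.** Here $y:=nI_s/2+I_\theta dp\le(1-\epsilon)L$, where $L=L_{\rm u}$. In particular $p=o(1)$. Fix $u,v$ and take $\xi=\sigma$. Given an estimate of distortion at most $D$, label each row by the nearer of $u$ and $v$. A wrong label costs at least $d/2$ entries, so there are at most $k=2Dn/\gamma$ wrong labels.

Condition on $\sigma$, and let $U$ contain $\lfloor n/L^2\rfloor$ users of each cluster. For $i\in U$, consider its ratings and its edges to $U^c$. Let $P$ be their law, let $P'$ be their law with $\sigma_i$ reversed, and put $\ell_i=\log(P'/P)$. The $\ell_i$ are independent. Since $\alpha,p=o(1)$,

$$\rho:=\sum\sqrt{PP'}\ge e^{-(1+o(1))y}.$$

Under $\tilde P=\sqrt{PP'}/\rho$, the variable $\ell_i$ is symmetric, because $U^c$ is balanced. Its variance $w^2$ is $O(L)$. Indeed, each disputed item contributes $O(p)$, and each pair contributes $O(I_s)$ by the inequality $\sqrt{\alpha\beta}\log^2(\alpha/\beta)\le4I_s$ (pairs contribute zero if $\beta=0$). Chebyshev's inequality gives

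$$P(\ell_i\ge0)\ge\rho e^{-w}\tilde P(0\le\ell_i\le2w)\ge\tfrac38\rho e^{-w}\ge e^{-(1-\epsilon/2)L}.$$

Hence the sets $F_\pm=\{i\in U:\sigma_i=\pm1,\ \ell_i\ge0\}$ have size $\omega(ne^{-L})=\omega(k+1)$ whp.

The log-likelihood ratio of swapping $i,j\in U$ is $\ell_i+\ell_j+\ell_{ij}$, where $\ell_{ij}$ involves at most $2|U|$ pairs inside $U$. These pairs are independent of $F_\pm$. Their two laws have total variation distance $o(1)$, since $|U|I_s=O(1/L)$. Thus $\Pr(\ell_{ij}<-1)=o(1)$. By Markov's inequality, whp at least $3/4$ of $F_+\times F_-$ is confusable, and Lemma 1 applies.

**A large deviation estimate.** In the other two cases we increase $p$ until it equals the term in question. Then $np\to\infty$ and $p=O(\log m/n)=o(1)$.

Consider $x/p$ entries with true rating $+1$, where $x\to\infty$. Let $\ell$ be the log-likelihood ratio in favor of the rating $-1$. For every real $t$,

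$$x^{-1}\log\mathbb Ee^{t\ell}=p^{-1}\log(1-pC(t))\to-C(t).$$

By the Gärtner–Ellis theorem, $\ell/x$ satisfies a large deviation principle with speed $x$ and finite continuous rate function $E(z)=\sup_t\{tz+C(t)\}$. If the true rating is $-1$, the rate function is $E(-z)$ and $\ell/x\to C'(0)$ in probability.

**Case 2: signs of unanimous items.** Here $npI_\theta=(1-\epsilon)L_0$. Fix $\sigma$ and the disputed columns. Let $\xi$ list the signs of the unanimous columns, with $\lfloor(m-d)/2\rfloor$ plus signs. Taking column majorities of an estimate with distortion at most $D$ gives at most $k=2Dm$ errors.

Since $E(0)=I_\theta$, each column independently makes the wrong sign at least as likely as the true one with probability at least $e^{-(1-\epsilon/2)L_0}$. By (4), whp there are $\omega(M)$ such columns of each sign. All pairs of them are confusable, and Lemma 1 applies.

**Case 3: locations of disputed items.** Here $x:=np/2=(1-\epsilon)\Gamma$. Fix $\sigma$ and $u=(1,\dots,1)$, and take $\xi=v$. Majorities over the second cluster give $k=4Dm$. The minimizer $\lambda\in(0,\frac12]$ defining $\Gamma$ satisfies $\Gamma C'(\lambda)=L_0-L_1$. Therefore

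$$\Gamma\,[C(\lambda)+(1-\lambda)C'(\lambda)]=L_0,\qquad\Gamma\,[C(\lambda)-\lambda C'(\lambda)]=L_1.$$

Pass to a subsequence with $\lambda\to\lambda_\infty$, and put $z=C'(\lambda_\infty)$. These identities give $L_0/\Gamma\to E(z)>0$ and $L_1/\Gamma\to E(-z)$.

Let $\ell_j$ be the log-likelihood ratio in favor of $v_j=-1$. For a small fixed $\eta>0$ and large $n$,

$$\Pr(\ell_j\ge x(z+\eta)\mid v_j=1)\ge e^{-(1-\epsilon/2)L_0},$$
$$\Pr(\ell_j\le x(z+\eta)\mid v_j=-1)\ge e^{-(1-\epsilon/2)L_1}.$$

The first bound uses the continuity of $E$. For the second, if $\lambda_\infty>0$ then $E(-z)>0$ and the large deviation lower bound applies. If $\lambda_\infty=0$, the probability tends to one.

By (4), whp each of the two events holds for $\omega(M)$ columns. Swapping a column of the first kind with one of the second does not decrease the likelihood. Lemma 1 completes the proof. ∎

## II. PROOF FOR CONSTANT DISTORTION (THEOREM 2)

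### A. A Poisson model

Let $\mathcal H$ consist of the zero vector and all vectors that vanish on one species and have entries in $[1/A,A]$ on the other. Fix $A\ge2$ so large that $\mathcal H$ contains every $K_\ell x$. All measures $\nu$ below are on $\mathcal H$. We write $|\nu|$ for total mass and $\operatorname{dist}$ for the bounded Lipschitz distance.

For a real $N>0$, take independently $\mathsf{Poi}(Nq(s))$ vertices of each spin $s$, listed in random order. The vertex set $\mathcal V$ and the species are known, and all information quantities are conditional on them. The spins $X$ are hidden. The data $Y$ have parameters $(t,\nu,\zeta)$ and consist of the following, independently given $X$:

- $\mathsf{Poi}(tK_\ell(X_i,X_k)/N)$ edges of each label $\ell$ on each pair $\{i,k\}$;
- the marks of the one-vertex experiment $\nu$ at each vertex;
- a *pin* at each vertex with probability $\zeta$, which reveals its spin.

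Let $f_N(t,\nu,\zeta)=I(X;Y)/N$. With $A_0=(1+\kappa)\log4$,

$$0\le f_N\le A_0,\qquad0\le f_N(t,\nu,\zeta)-f_N(t,\nu,0)\le A_0\zeta.\tag{5}$$

Let $\mu_i$ be the posterior of $X_i$. Put $\hat\pi=N^{-1}\sum_i\delta_{\mu_i}$ and $\pi_\zeta=\mathbb E\hat\pi\in\mathcal P$. Posteriors are continuous functions of the parameters and of finitely many marks. Hence $T$, $\iota$ and $f_N$ are weakly continuous.

We use the Poisson information identity (see [21]). Suppose that, given $X$, the process $Z_\lambda$ is Poisson with intensity $\lambda k(X,z)\rho(dz)$ and independent of data $\mathcal F$, where $k$ is bounded and $\rho$ is finite. Then $I(X;Z_\lambda\mid\mathcal F)$ is concave in $\lambda$, with derivative

$$\int\mathbb E\Big[\Lambda(k(X,z))-\Lambda\big(\mathbb E[k(X,z)\mid\mathcal F,Z_\lambda]\big)\Big]\rho(dz).\tag{6}$$

Write $\langle\pi,\nu\rangle=\iint\Lambda(h\cdot x)\,\pi(dx)\nu(dh)$, so that $Q(\pi,\pi')=\langle\pi,K\pi'\rangle$. By (6), the derivatives of $\iota$ and $f_N$ in a direction $\nu'\ge0$ are, respectively,

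$$\langle\pi^\circ-T(\nu),\nu'\rangle\quad\text{and}\quad\langle\pi^\circ-\pi_\zeta,\nu'\rangle.\tag{7}$$

Marks with measure $\lambda\delta_h$ can be *simulated* from pins of probability $A\lambda$. To do so, put $\mathsf{Poi}(A\lambda)$ candidate marks at each vertex, reveal the vertices that have a candidate, and keep each candidate with probability $h(X_i)/A$.

Define

$$T_{t,\nu}\pi=T(\nu+tK\pi),\qquad\mathcal B_{t,\nu}(\pi)=\iota(\nu+tK\pi)+\tfrac t2Q(\pi^\circ-\pi,\pi^\circ-\pi),$$
$$W(\pi)=\tfrac12\big[Q(\pi^\circ,\pi^\circ)-Q(\pi,\pi)\big].$$

Let $V(t,\nu)$ be the minimum of $\mathcal B_{t,\nu}$ over the fixed points of $T_{t,\nu}$. A *minimizer* always means a fixed point attaining $V$.

Write $\pi\preceq\pi'$ if $\int\phi\,d\pi\le\int\phi\,d\pi'$ for every continuous $\phi$ that is convex on both simplices of beliefs. By Jensen's inequality, more data give a larger law of posteriors in this order.

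**Lemma 2.**

*(a) If $\pi_1\preceq\pi_2$ and $\pi_3\preceq\pi_4$, then $Q(\pi_2-\pi_1,\pi_4-\pi_3)\ge0$.*

*(b) $T_{t,\nu}\pi$ is increasing in $t$, $\nu$ and $\pi$.*

*(c) Fixed points exist. If $\pi\preceq T_{t,\nu}\pi$ or $\pi\succeq T_{t,\nu}\pi$, then $V(t,\nu)\le\mathcal B_{t,\nu}(\pi)$.*

In the next two lemmas, $\zeta_0\in(0,\frac14)$ is fixed and $\zeta$ is uniform on $[\zeta_0,2\zeta_0]$. Errors $o(1)$ tend to zero in $L^1$ as $N\to\infty$, including the average over $\zeta$, uniformly for bounded $t$ and $|\nu|$.

**Lemma 3.**

*(a) For any fixed number of independent uniform vertices, the joint posterior of their spins is within $o(1)$ in total variation of the product of its marginals. This remains true given extra data generated without reference to the pins.*

*(b) $\operatorname{dist}(\hat\pi,\pi_\zeta)=o(1)$.*

**Lemma 4.** *We have $\partial_tf_N=W(\pi_\zeta)+o(1)$. At $t=1$,*

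$$\operatorname{dist}(\pi_\zeta,T_{1,\nu}\pi_\zeta)+\big|\partial_N(Nf_N)-\mathcal B_{1,\nu}(\pi_\zeta)\big|\le O(\zeta_0)+o(1).$$

*Proofs:* See Appendices A-B, A-C and A-D. ∎

### B. The mutual information

**Lemma 5.** *For every $\nu_0$, we have $f_N(1,\nu_0,0)\to V(1,\nu_0)$.*

*Proof.* Fix $\eta>0$, and let $\bar f$ and $\bar\pi$ be the averages of $f_N$ and $\pi_\zeta$ over $\zeta$.

*Lower bound.* By compactness, there is $A_\eta$ such that for all $\pi\in\mathcal P$,

$$\mathcal B_{1,\nu_0}(\pi)\ge V(1,\nu_0)-\eta-A_\eta\operatorname{dist}(\pi,T_{1,\nu_0}\pi).$$

Apply Lemma 4 and integrate in $N$. This gives

$$\liminf\bar f(1,\nu_0)\ge V(1,\nu_0)-\eta-(1+A_\eta)O(\zeta_0).$$

Use (5), and let $\zeta_0\to0$ and then $\eta\to0$.

*Upper bound.* The measures $\pi_\zeta$ form a chain. By Lemma 2(a), $Q(\pi_\zeta-\pi_{\zeta'},\pi_\zeta-\pi_{\zeta'})\ge0$. Averaging over $\zeta$ and $\zeta'$ shows that the mean of $W(\pi_\zeta)$ is at most $W(\bar\pi)$. Thus, uniformly on bounded sets,

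$$\partial_t\bar f\le W(\bar\pi)+o(1).\tag{8}$$

Every $K\pi$ has mass $k_0=3(1+\kappa)$. Let $\chi(z)=(z-k_0-|\nu_0|)_+^2$ and consider

$$\Xi(t,\nu)=\bar f(t,\nu)-V(t,\nu)-\eta t-\chi(k_0t+|\nu|),\qquad0\le t\le1.$$

The function $V$ is nonnegative by Lemma 2(a) and lower semicontinuous by compactness. Also $\bar f\le A_0$ and $\Xi(0,0)\ge0$. Hence $\Xi$ attains its maximum, at a point with $|\nu|$ bounded independently of $N$.

Suppose $t>0$ there, and let $\pi$ be a minimizer at that point. By Lemma 2(b) and (c), $\mathcal B_{t,\nu}(\pi)$ remains an upper bound on $V$ when we decrease $t$, and also when we increase $\nu$. By (7), its derivatives at that point are $W(\pi)$ in $t$ and $\langle\pi^\circ-\pi,\nu'\rangle$ in the direction $\nu'$.

Decreasing $t$ cannot increase $\Xi$, so

$$\partial_t\bar f\ge W(\pi)+\eta+k_0\chi'.$$

Increasing $\nu$ in the direction $\nu'=\frac12K(\pi+\bar\pi)$ cannot increase $\Xi$ either, so

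$$k_0\chi'\ge\langle\pi-\bar\pi,\nu'\rangle=W(\bar\pi)-W(\pi).$$

Together these give $\partial_t\bar f\ge W(\bar\pi)+\eta$, which contradicts (8) for large $N$.

The maximum therefore has $t=0$. There $V=\iota(\nu)=f_N(0,\nu,0)$, so $\Xi\le2A_0\zeta_0$ by (5). Evaluating $\Xi$ at $(1,\nu_0)$ gives $f_N(1,\nu_0,0)\le V(1,\nu_0)+\eta+2A_0\zeta_0$. ∎

### C. Identifying the law of posteriors

From now on $t=1$ and $\nu=0$ unless stated otherwise. Write $V(c)$ for $V(1,0)$ as a function of $c$. It is concave by (6) and Lemma 5. Call $c$ *regular* if $V'(c)$ exists. All but countably many $c$ are regular.

With $h_2$ denoting binary entropy, put

$$\Phi(r)=h_2\big(\tfrac{1+\bar\theta r}2\big)-h_2(\theta),\qquad\bar\Phi(\pi)=\iint\Phi(r(x,x'))\,\pi_U(dx)\pi_I(dx').$$

**Lemma 6.** *At regular $c$ the minimizer $\pi^c$ is unique. Along integer $N$ there are $\zeta_N\to0$ for which the conclusions of Lemma 3 hold without averaging, for a prescribed choice of extra data as well, and $\pi_{\zeta_N}\to\pi^c$. The posterior means $r_{ij}$ of the ratings then satisfy*

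$$N^{-2}\,\mathbb E\sum_{i,j}\Phi(r_{ij})\to V'(c).\tag{9}$$

*Proof.* Let $\pi$ be any minimizer. Changing $c$ rescales the intensity of the rating marks. As in Lemma 2(b), $\pi$ is then comparable with its image under the new map. By Lemma 2(c), $\mathcal B(\pi)$ as a function of $c$ lies above $V$ and touches it at the given $c$. By (7), its derivative there is $\bar\Phi(\pi)$. Hence $\bar\Phi(\pi)=V'(c)$.

Next fix $h\in\mathcal H$, let $\zeta\ge\zeta_0$, and put $\lambda=\zeta_0/A$. Simulation and concavity give

$$\lambda\langle\pi^\circ-\pi_\zeta,\delta_h\rangle\le f_N(1,\lambda\delta_h,0)-f_N(1,0,0).$$

By Lemma 5, the right side tends to $V(1,\lambda\delta_h)-V(1,0)$. By Lemma 2(c) and concavity of $\iota$ in the direction $\delta_h$, this limit is at most $\lambda\langle\pi^\circ-\pi,\delta_h\rangle$.

Let $\zeta_0\to0$ slowly, diagonalizing over a countable dense set of $h$ and over the error terms of Lemmas 3 and 4. We obtain $\zeta_N\to0$ for which Lemma 3 holds and every limit point $\pi^+$ of $\pi_{\zeta_N}$ is a fixed point satisfying

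$$\langle\pi^+-\pi,\delta_h\rangle\ge0\quad\text{for all }h\in\mathcal H\text{ and all minimizers }\pi.\tag{10}$$

The functions $f_N(1,0,\zeta_N)$ are concave in $c$ and tend to $V$, so their derivatives at $c$ tend to $V'(c)$. By (6), this is (9). Lemma 3 now gives $\bar\Phi(\pi^+)=V'(c)=\bar\Phi(\pi)$. Expanding $c(\bar\Phi(\pi)-\bar\Phi(\pi^+))=0$ yields

$$\sum_{\ell=\pm}\Big[\int\langle\pi^+-\pi,\delta_{K_\ell x'}\rangle\,\pi_I^+(dx')+\int\langle\pi^+-\pi,\delta_{K_\ell x}\rangle\,\pi_U(dx)\Big]=0.$$

All integrands are continuous and, by (10), nonnegative. Therefore $\langle\pi^+-\pi,\delta_{K_+x'}\rangle=0$ on the support of $\pi_I^+$.

Identify a user belief with its mean $z\in[-1,1]$, and define

$$\Theta(w)=\int\Lambda(1+wz)\,(\pi_U^+-\pi_U)(dz).$$

This function is analytic on $(-1,1)$, and it is nonnegative near zero by (10). For an item belief $x'$, let $\xi_1$ and $\xi_2$ be the means of $(u+v)/2$ and $(u-v)/2$. Then $r=\xi_1+\xi_2z$. Both user laws have mass one and mean zero, so

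$$\Theta\Big(\frac{\bar\theta\xi_2}{1+\bar\theta\xi_1}\Big)=0\quad\text{on the support of }\pi_I^+.\tag{11}$$

If $\pi_U^+=\delta_0$, then $\Theta\ge0$ and the strict convexity of $\Lambda$ force $\pi_U=\delta_0$.

Otherwise the support of $\pi_U^+$ contains some $z_0$ with $0<|z_0|<1$. This is because $\pi^+$ is a fixed point, and finitely many positive marks never determine a spin. Consider an item with exactly $k$ marks, all of label $+$ and all from belief $z_0$. Its posterior lies in the support of $\pi_I^+$ and has

$$\xi_2=\frac{\gamma[(1+\bar\theta z_0)^k-(1-\bar\theta z_0)^k]}{(1-\gamma)[(1+\bar\theta)^k+(1-\bar\theta)^k]+\gamma[(1+\bar\theta z_0)^k+(1-\bar\theta z_0)^k]}.$$

These numbers are nonzero for $k\ge1$ and tend to zero. By (11), the zeros of $\Theta$ accumulate at the origin, so $\Theta\equiv0$. Its Taylor coefficients show that $\pi_U^+$ and $\pi_U$ have the same moments.

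In both cases $\pi_U^+=\pi_U$. The item part of a fixed point is determined by its user part, so $\pi^+=\pi$. This holds for every limit point and every minimizer, which proves the lemma. ∎

### D. Returning to the rating model

Fix a regular $c$. Give the original model the uniform prior, and denote its spins, matrix and data by $X'$, $R'$ and $Y'$. Let $X$, $R$ and $Y$ refer to the unpinned Poisson model with $N=n$.

*Step 1 (Coupling).* Take infinite i.i.d. sequences of user spins and item spins. The Poisson model uses initial segments of Poisson length. To obtain $X'$, take the first $n$ users and $m$ items, and correct the cluster sizes and the number of disputed items. Do this by changing uniformly chosen members of the overrepresented class, with uniform signs for changed items. By symmetry, $X'$ is uniform.

In expectation, $O(\sqrt n)$ vertices are changed or belong to only one model. On every pair of other vertices, the Poisson and Bernoulli observations can be coupled to differ with probability $O(n^{-2})$. The two models therefore differ in $O(\sqrt n)$ spins and observations in expectation. Listing these differences gives

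$$H(X|X')+H(X'|X)+H(Y|Y')+H(Y'|Y)=O(\sqrt n\log n).\tag{12}$$

It follows that $I(X';Y')/n\to V(c)$ for every $c$. Also, only $o(n^2)$ matrix entries, in expectation, differ or belong to only one model. We may thus interchange $R$ and $R'$ in the averages below at a cost $o(1)$.

*Step 2 (Removing the pins).* Choose pins as in Lemma 6, with $Y'$ as the extra data. Let $\mathcal F$ be generated by $Y$, $Y'$ and the pins. Put

$$r_{ij}=\mathbb E[R_{ij}\mid Y,\text{pins}],\qquad r'_{ij}=\mathbb E[R'_{ij}\mid Y'],\qquad\bar r_{ij}=\mathbb E[R'_{ij}\mid\mathcal F].$$

The derivative of $I(X';Y')$ in $p$ is a sum over entries. Each term is the information in one noisy rating given all other observations. It is nonincreasing in $p$, and it equals $\mathbb E\Phi(r'_{ij})+O(p)$ because that entry is observed with probability $p$. Convergence of derivatives of concave functions gives

$$n^{-2}\sum\mathbb E\Phi(r'_{ij})\to V'(c).$$

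Now let $Z$ consist of fresh Poisson ratings that raise $c$ to $c+\lambda$. By (5) and (12), $I(X;\mathcal F\mid Y)=o(n)$. By (6),

$$\frac\lambda n\sum\mathbb E\Phi(\bar r_{ij})+o(n)\ge I(X;Z\mid\mathcal F)\ge I(X;Z\mid Y)-o(n)=n[V(c+\lambda)-V(c)]-o(n).$$

Letting $\lambda\to0$ gives $\liminf n^{-2}\sum\mathbb E\Phi(\bar r_{ij})\ge V'(c)$.

Since $\Phi''\le-\bar\theta^2$, refining a conditional mean lowers $\mathbb E\Phi$ by at least $\bar\theta^2/2$ times the mean squared change. Combining the last two limits with (9), we obtain

$$n^{-2}\sum\mathbb E\big[(\bar r_{ij}-r_{ij})^2+(\bar r_{ij}-r'_{ij})^2\big]\to0.\tag{13}$$

*Step 3 (The optimal distortion).* By Lemmas 3 and 6 and (13),

$$\frac1{nm}\sum\frac{1-|\bar r_{ij}|}2\to\Delta(c)\quad\text{in probability}.$$

Apply Lemma 3(a) to two users and two items. It shows that the average of $|\operatorname{Cov}(R'_{ij},R'_{kl}\mid\mathcal F)|$ tends to zero in mean. So the distortion of any estimator $\psi(Y')$ is, in probability, within $o(1)$ of its conditional mean

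$$\frac1{nm}\sum\frac{1-\psi_{ij}\bar r_{ij}}2.$$

Every estimator therefore has distortion at least $\Delta(c)-o(1)$ whp. By (13), the Bayes rule $\psi_{ij}=\operatorname{sign}r'_{ij}$, with fair tie-breaking, has distortion tending to $\Delta(c)$ in probability.

Row permutations, column permutations and column sign changes act transitively on $\mathcal C^{(\gamma)}$. The Bayes rule is equivariant, so its distortion has the same law for every matrix in the class. Both conclusions thus hold in the worst case.

*Step 4 (The threshold).* On a column with no ratings, every estimator has expected error $\frac12$. Hence $\Delta(c)\ge e^{-c}/2$, and $c^\star>0$.

Let $c<c'$ be regular. Given data at rate $c'$, subsample to rate $c$ and apply the Bayes rule. If a column is empty only in the subsample, fill it with a uniformly chosen discarded rating from that column. This gives

$$\Delta(c')\le\Delta(c)-\tfrac12(e^{-c}-e^{-c'})(1-\gamma)\bar\theta.$$

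So $\Delta$ is strictly decreasing on the dense set of regular points. Step 3 and monotonicity in $p$ now give both claims about $P_e^{(\gamma,D)}$.

Finally, suppose $c^\star=\infty$. Diagonalization gives $c_n\to\infty$ such that distortion $D$ is unattainable at $p=c_n/n$. But Theorem 1 attains distortion $1/c_n$ with $p=O(\log c_n)/n$, a contradiction. ∎

## III. PROOF OF EFFICIENT ALGORITHM (THEOREM 3)

### A. Choice of constants

Adding edges ensures $\alpha=O(\beta)$ and keeps at least a fraction $1-3\eta$ of $I_s$. Below, $\alpha,\beta,I_s$ denote the updated values.

There is a constant $\lambda_0>0$ such that some $\lambda\in[\lambda_0,\frac12]$ attains the minimum defining $\Gamma$ within a factor $1+\epsilon/4$. To see this, write the ratio as

$$\frac{L_1}{C(\lambda)}+\frac\lambda{C(\lambda)}\log\frac1\gamma.$$

Raising $\lambda$ to $\lambda_0$ decreases the first term. It changes the second by a factor close to one, since $\lambda/C(\lambda)\to1/C'(0)$ as $\lambda\to0$.

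Fix such a $\lambda$. Put $x=(1-1/J)np/2$ and $y=nI_s/2+I_\theta dp$. For large $J$ and small $\eta$, the hypothesis $p\ge p_\epsilon$ implies

$$xC(\lambda)\ge(1+\tfrac\epsilon4)\big(\lambda L_0+(1-\lambda)L_1\big),\tag{14}$$

$$2xI_\theta-\tfrac12c_r\eta np\ge(1+\tfrac\epsilon4)L_0,\qquad(1-1/J)y\ge(1+\tfrac\epsilon4)L_{\rm u}.\tag{15}$$

In particular, $np\to\infty$ and $\max\{nI_s,dp\}\to\infty$.

Whp each $U^c$ has $(1-1/J+o(1))n/2$ users of each cluster, and each half has $(\frac12+o(1))d$ disputed items. Condition on such partitions and fix $U$. We repeatedly use

$$\mathbb E\exp(-tc_rR_{ij}N^\Omega_{ij})=1-pC(t)\le e^{-pC(t)}.\tag{16}$$

### B. Stage 1 makes $o(n)$ errors

Let $\|E\|_{\infty\to1}$ be the maximum of $s^\top Es'$ over sign vectors $s,s'$. We claim that whp

$$B=\tau\sigma w^\top+E,\qquad\|E\|_{\infty\to1}=o(\tau n\|w\|_1),\tag{17}$$

for some $\tau>0$ and some $w$ with entries in $\{0,\pm1\}$. Here $\sigma$ is restricted to $U^c$.

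In the graph case, take $\tau=(\alpha-\beta)/2$ and $w=\sigma$. The diagonal contributes at most $n\alpha=o(\tau n^2)$. For fixed sign vectors and fixed $\epsilon'\in(0,1)$, Bernstein's inequality bounds the probability of a deviation $\epsilon'\tau n^2$ by $\exp(-\Omega(\epsilon'^2n^2I_s))$. Since $nI_s\to\infty$, a union bound over $4^n$ choices proves (17).

In the rating case, take $\tau=p\bar\theta$ and $w_j=(u_j-v_j)/2$ for $j\in H$. Let $B^\circ$ retain exactly the disputed columns, so that $\mathbb EB^\circ=\tau\sigma w^\top$. We have $ndp=\omega(n+d)$. Bernstein's inequality and a union bound over $2^{n+d}$ choices give $\|B^\circ-\mathbb EB^\circ\|_{\infty\to1}=o(ndp)$ whp.

The norm of $B-B^\circ$ is at most the number of ratings in wrongly treated columns. These are of two kinds.

- The sum of a disputed column has mean $o(np)$ and variance $O(np)$, so the column is deleted with probability $o(1)$. By Cauchy–Schwarz, deleted disputed columns contain $o(ndp)$ ratings in expectation.
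- Given that one particular entry is observed, a unanimous column is retained with probability $o(e^{-L_0})$. This follows from (15) and from (16) at $t=\frac12$. Retained unanimous columns therefore contain $o(npM)=o(ndp)$ ratings in expectation.

Markov's inequality proves (17).

Grothendieck's inequality states that $|\sum E_{ij}\langle y_i,z_j\rangle|\le2\|E\|_{\infty\to1}$ for all unit vectors. Comparing the computed solution with the one given by $\sigma$ and the signs of $w$, we get

$$\Big\|\sum_{i\in U^c}\sigma_iy_i\Big\|\ge(1-o(1))|U^c|.$$

Squaring shows that $\sigma_i\sigma_k\langle y_i,y_k\rangle>0$ for all but $o(n^2)$ pairs. So whp each labeling has $o(n)$ errors up to a global sign, and the two labelings are aligned correctly.

Reversing a labeling only exchanges $\hat u_j$ and $\hat v_j$, and reversing both does not change the output. We may therefore analyze each labeling with the sign that agrees with $\sigma$.

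### C. Stage 2 errs on at most $Dm/2$ items

Condition on the labeling used for item $j$, which is independent of column $j$. In a Chernoff bound, correctly labeled users contribute (16), and mislabeled users together contribute $e^{o(np)}$. Use the exponents $\lambda$, $1-\lambda$ and $\frac12$ for the following three kinds of error. Their expected numbers are at most

$$\begin{aligned}
\text{disputed item declared unanimous:}&\quad2d\gamma^{-\lambda}e^{-xC(\lambda)+o(x)},\\
\text{unanimous item declared disputed:}&\quad2m\gamma^{1-\lambda}e^{-xC(\lambda)+o(x)},\\
\text{both ratings reversed:}&\quad me^{-2xI_\theta+o(x)}.
\end{aligned}$$

By (4), $d\gamma^{-\lambda}=m\gamma^{1-\lambda}=Me^{\lambda L_0+(1-\lambda)L_1}$. Since $C(\lambda)\ge C(\lambda_0)>0$, all three bounds are $o(M)$ by (14) and (15).

Whp fewer than $M/2$ items are wrong. This number is at most $Dm/2$, since it is zero when $M=1$. In particular it is $o(d)$.

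### D. Stage 3 errs on at most $Dn/(2J\gamma)$ users

Condition on successful Stages 1 and 2. The ratings of $i\in U$ and its edges to $U^c$ have not been used. Bound the probability that its score has the wrong sign by a Chernoff bound with exponent $\frac12$. The factors are as follows.

- A correctly labeled user contributes $\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le e^{-I_s/2}$.
- A mislabeled user contributes at most $(1+\chi^2)^{1/2}$ by Cauchy–Schwarz, where $\chi^2$ is the larger chi-squared divergence between the two edge laws. It is $O(I_s)$ because $\alpha=O(\beta)$ and $\alpha=o(1)$.
- A correctly estimated item contributes at most $e^{-pI_\theta}$ if it is disputed, and $1$ otherwise.
- Each of the $o(d)$ wrong items contributes $e^{O(p)}$.

The error probability is thus at most $e^{-(1-1/J-o(1))y}=o(e^{-L_{\rm u}})$. By (4), Markov's inequality and integrality, whp at most $Dn/(2J\gamma)$ users of $U$ are misclassified.

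The block $U$ therefore has at most $|U|Dm/2+d\cdot Dn/(2J\gamma)$ wrong entries. Summing over the $J$ blocks gives $Dnm$. ∎

## APPENDIX A: PROOF OF LEMMAS

### A. Proof of Lemma 1

We may take the estimator to be deterministic. Let $\mathcal E$ be the event that it makes at most $k$ errors. Let $Z$ count the confusable pairs on which it is right at both coordinates.

Write $\mathbb E[Z\mathbf 1_{\mathcal E}]$ as a sum over $(\xi,Y,i,j)$. Bound $P_\xi(Y)$ by $eP_{\xi^{ij}}(Y)$, and change variables to $\xi'=\xi^{ij}$. Relative to $\xi'$, the estimator makes at most $k+2$ errors, and $i,j$ are among them. Hence $\mathbb E[Z\mathbf 1_{\mathcal E}]\le e(k+2)^2$.

When $\mathcal E$ holds and the sets $F_\pm$ exist, we have $Z\ge(\frac34-\frac{2k}r)|F_+||F_-|\ge r^2/2$. Thus $\Pr(\mathcal E)\le2e(k+2)^2/r^2+o(1)\to0$. ∎

### B. Proof of Lemma 2

(a) Consider a positive block of $K_\ell$. The second derivative of $\Lambda(x^\top K_\ell x')$ in $x$, in direction $w$, is

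$$\frac{(w^\top K_\ell x')^2}{x^\top K_\ell x'}.$$

This is convex in $x'$, so its integral against $\pi_4-\pi_3$ is nonnegative. Therefore $x\mapsto\int\Lambda(x^\top K_\ell x')(\pi_4-\pi_3)(dx')$ is convex on each simplex. Integrate it against $\pi_2-\pi_1$ and sum over $\ell$.

(b) Increasing $t$ or $\nu$ adds observations. If $\pi\preceq\pi'$, Strassen's theorem gives a coupling on each simplex with $\mathbb E[x'\mid x]=x$. Record each mark of $K\pi'$ by its source $(\ell,x')$, and replace $x'$ by a sample of $x$ given $x'$. This randomization does not use the spin. By linearity of $K_\ell$, it produces the experiment $K\pi$.

(c) Suppose $\pi\preceq\pi':=T_{t,\nu}\pi$, and put $\pi_z=(1-z)\pi+z\pi'$. By (b), $\pi_z\preceq\pi'\preceq T_{t,\nu}\pi_z$. By (7) and (a),

$$\frac d{dz}\mathcal B_{t,\nu}(\pi_z)=-tQ(T_{t,\nu}\pi_z-\pi_z,\ \pi'-\pi)\le0.$$

So the iterates of $\pi$ increase, and $\mathcal B_{t,\nu}$ does not increase along them. They converge, because $\mathcal P$ is compact and integrals of convex functions determine a measure. By continuity the limit is a fixed point.

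If $\pi\succeq\pi'$, both arguments of $Q$ change sign and the same proof applies. Starting from $\pi^\circ$, the largest element of $\mathcal P$, proves existence. ∎

### C. Proof of Lemma 3

(a) Condition on $\mathcal V$, and include any extra data in $Y$. For a fixed set $B$ of vertices, differentiation in the pin probability gives

$$-\frac d{d\zeta}H(X_B\mid Y)=\sum_kI(X_B;X_k\mid Y\text{ without the pin at }k)\ge\sum_kI(X_B;X_k\mid Y).$$

Hence the average of $I(X_B;X_k\mid Y)$ over $\zeta$ and $k$ is at most $|B|\log4/(\zeta_0|\mathcal V|)$. The chain rule and Pinsker's inequality give the claim.

(b) Fix $h\in\mathcal H$, and put

$$S=\frac1N\sum_i\Big[\sum_s\mu_i(s)\Lambda(h(s))-\Lambda(h\cdot\mu_i)\Big].$$

Its mean $e(\zeta)$ is bounded and nonincreasing. Let $Z$ be fresh marks with measure $\lambda\delta_h$. Let $S'$ be the mutual information between $X$ and $Z$ under the posterior given the realized $Y$, divided by $\lambda N$. Concavity in (6) and simulation give

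$$S'\le S,\qquad\mathbb ES'\ge e(\zeta+A\lambda).$$

We next bound the variance of $S'$. Let $\mathcal Z(Y)$ be the prior expectation, over spin configurations $(s_i)$, of

$$\mathbf 1\{\text{pins agree}\}\prod_{\rm edges}K_\ell(s_i,s_k)\prod_{\rm marks}h'(s_i)\ \exp\Big(-\frac tN\sum_{i<k,\,\ell}K_\ell(s_i,s_k)-\sum_i\int h'(s_i)\,\nu(dh')\Big).$$

Define $\mathcal Z(Y,Z)$ likewise, including the new marks. Adding an edge or a mark changes $\log\mathcal Z$ by $O(1)$. Adding a vertex, pinned or not, changes its conditional mean given the spins and pins by $O(1+|\mathcal V|/N)$.

The Poisson Poincaré inequality [22, Ch. 18] bounds the variance of a functional by the expected squared effect of adding a point, integrated against the intensity. Apply it first to the edges and marks given the spins and pins, and then to the vertex process. It gives variance $O(N)$ for both $\log\mathcal Z(Y)$ and $\log\mathcal Z(Y,Z)$.

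The log-likelihood $F=\sum_i[Z_i\log h(X_i)-\lambda h(X_i)]$, where $Z_i$ counts the new marks at $i$, is compound Poisson with variance $O(N)$. Since

$$\lambda NS'=\mathbb E[F-\log\mathcal Z(Y,Z)+\log\mathcal Z(Y)\mid Y],$$

we have $\operatorname{Var}S'=O(1/(\lambda^2N))$. Consequently,

$$\mathbb E|S-\mathbb ES|\le2[e(\zeta)-e(\zeta+A\lambda)]+O\big(1/(\lambda\sqrt N)\big).$$

The first term has average $O(\lambda/\zeta_0)$ over $\zeta$. Taking $\lambda=N^{-1/4}$ shows that $S$ concentrates.

Linear statistics of $\hat\pi$ also concentrate, since they are conditional means of normalized Poisson counts. Hence $\int\Lambda(h\cdot x)\,d\hat\pi$ concentrates for each $h$. Differentiating in $h$ at the all-one vector of a species shows that the closed span of these test functions contains all powers of linear forms on its simplex. It therefore contains all continuous functions. Compactness of the bounded Lipschitz ball proves (b). ∎

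### D. Proof of Lemma 4

Apply (6) to the edges. Lemma 3(a) replaces each pair posterior by a product, and Lemma 3(b) replaces $\hat\pi$ by $\pi_\zeta$. This gives $\partial_tf_N=W(\pi_\zeta)+o(1)$.

Now let $t=1$. The parameter $N$ enters $Nf_N$ through the edge rate and through the vertex intensity. The first contributes $-\partial_tf_N$ to the derivative. The second contributes the gain from adding one vertex, summed over species with weights $1$ and $\kappa$. If the new vertex has spin $X_0$ and observations $Y_0$, this gain is

$$I(X_0;Y_0\mid Y)+I(X;Y_0\mid Y,X_0).\tag{18}$$

By the Mecke formula [22, Ch. 4], the weighted law of its posterior is exactly $\pi_\zeta$. We discard its pin, at a cost $O(\zeta_0)$ in both this law and (18).

As a reference law for its edges, take a Poisson process of rate $1/N$ on each pair $(k,\ell)$ allowed by its species. Given $X_0=s$ and $X$, the likelihood of the edges $(k_1,\ell_1),\dots,(k_j,\ell_j)$ is

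$$\mathcal L(s,X)=\exp\Big(-\frac1N\sum_{k,\ell}\big(K_\ell(s,X_k)-1\big)\Big)\prod_{i=1}^jK_{\ell_i}(s,X_{k_i}),$$

where the sum is over allowed pairs. Given only $s$ and $Y$, the likelihood is the posterior average $\bar{\mathcal L}(s)$. Let $\tilde{\mathcal L}(s)$ be obtained from $\mathcal L$ by replacing each $K_\ell(s,X_k)$ with $(K_\ell\mu_k)(s)$.

The exponential factors in $\mathcal L$ and $\tilde{\mathcal L}$ converge in probability to the same constant. Under the reference law the endpoints are independent and uniform within their species, so Lemma 3(a) factorizes the posterior mean of the product. Thus $\bar{\mathcal L}/\tilde{\mathcal L}\to1$ in probability.

All three likelihoods lie between $e^{-O(j+|\mathcal V|/N)}$ and $e^{O(j+|\mathcal V|/N)}$, and the upper bound has bounded moments of every order. Hence $\bar{\mathcal L}-\tilde{\mathcal L}\to0$ in $L^1$ under the reference law, and $\log(\bar{\mathcal L}/\tilde{\mathcal L})\to0$ in $L^1$ under the true law.

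Given $Y$, the experiment from $X_0$ to $Y_0$ is therefore within $o(1)$ in total variation of the one-vertex experiment $\nu+K\hat\pi$. By Lemma 3(b) and continuity, the law of the posterior is $T_{1,\nu}\pi_\zeta+o(1)$. This proves the distance bound. It also shows that the first term of (18), summed over species, is $\iota(\nu+K\pi_\zeta)+o(1)$.

The second term of (18) is $\mathbb E\log(\mathcal L/\bar{\mathcal L})=\mathbb E\log(\mathcal L/\tilde{\mathcal L})+o(1)$. Summed over species, the main term equals

$$\sum_sq(s)\,\frac1N\,\mathbb E\sum_{k,\ell}K_\ell(s,X_k)\log\frac{K_\ell(s,X_k)}{(K_\ell\mu_k)(s)}=Q(\pi^\circ-\pi_\zeta,\pi^\circ).$$

Finally, $Q(\pi^\circ-\pi,\pi^\circ)-W(\pi)=\frac12Q(\pi^\circ-\pi,\pi^\circ-\pi)$. Adding the contributions gives $\partial_N(Nf_N)=\mathcal B_{1,\nu}(\pi_\zeta)+O(\zeta_0)+o(1)$. ∎
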